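# Inverse-power decay of the information capacity in the Mitra–Stark model of an optical fiber

Claude

*Autonomous unpublished manuscript*

**Does fiber nonlinearity cap the rate of communication, or does it only defeat particular signalling schemes? Mitra and Stark modelled cross phase modulation by a Schrödinger equation with a Gaussian random potential proportional to the launch power $I$. They derived a lower bound on the capacity that peaks and then falls like $\exp(-I^2/I_0^2)$. A lower bound cannot show that the capacity itself falls. Here we determine the high-power decay exponent of the capacity in their model. We assume nonzero dispersion, a receiver of fixed bandwidth, and smooth band-limited spectra for the pulses and the potential. Optimized over all inputs of average power $I$, the capacity is $I^{-1+o(1)}$. It is at least a constant times $(\ln I)^{3/2}/I$. If the spectrum of the potential is of Gevrey class, it is at most a power of $\ln I$ divided by $I$. This model therefore has a true nonlinear limit, although the decline is far slower than the classical estimate suggests.**

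The capacity of a linear Gaussian channel increases without bound with the signal power [1]. In a wavelength-multiplexed fiber the situation is less clear, because each user's intensity changes the refractive index seen by the others. Mitra and Stark [2] described this effect by

$$i\partial_zE=\frac{\beta_2}{2}\partial_t^2E+V(z,t)E. \tag{1}$$

Here $V$ is a centred Gaussian field, white in $z$, whose amplitude is proportional to the power $I$ common to all users. For one channel of bandwidth $B$, with amplifier noise power $I_n$, they obtained

$$\mathcal C\ \ge\ B\ln\Big(1+\frac{e^{-\sigma^2}I}{I_n+(1-e^{-\sigma^2})I}\Big),\qquad \sigma=\frac I{I_0}. \tag{2}$$

The scale $I_0$ is the power at which the accumulated nonlinear phase has unit variance. They argued, without proof, that the true capacity shares the peak and decline of this expression.

Green et al. [3] extended the estimate to intensity signalling. Later work gave better achievable rates for multiplexed links [4,5], and the review [6] stressed that such lower bounds do not demonstrate a limit. In dispersionless and split-step models the capacity can even be unbounded [7,8]. For multiple users, the answer depends on how the interferers' power is tied to that of the signal [9].

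The general converse, $\ln(1+\mathrm{SNR})$ per sample [10], increases with power. More specific converses treat dispersionless fiber [11] or perturbative interference models [12]. Kakavand [13] states an upper bound after replacing the propagator of (1) by a memoryless random phase. That channel leaves amplitudes intact, so it cannot settle the question. We know of no earlier proof that the capacity of (1) is even bounded in $I$.

We now specify the channel. The fiber has length $L$, equation (1) is read in the energy-conserving Stratonovich sense [14], and

$$\mathbb E\,V(z,t)V(z',t')=\frac{\sigma^2}{L}\,\delta(z-z')R(t-t'),\qquad R(t)=\int e^{iqt}\nu(q)\,dq .$$

The spectrum $\nu$ is an even probability density with $\sqrt\nu\in C_c^\infty$. Put $\Omega^2=\int q^2\nu\,dq$.

The transmitter uses orthonormal pulses $\varphi_j(t)=\varphi(t-j/B)$, with $\hat\varphi\in C_c^\infty$. The receiver compensates the dispersion and selects its wavelength channel with the matched filter. With additive white noise as in [2], a block of $n$ symbols obeys

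$$Y=HX+N,\qquad N\sim\mathcal{CN}(0,1_n),\qquad \mathbb E\|X\|^2\le nP,\quad P=I/I_n. \tag{3}$$

The matrix $H$ is the compensated propagator in the pulse basis, and neither party knows it. As in [2], capacity means maximal mutual information $\mathsf I$ per unit time. Let $\underline{\mathcal C}$ and $\overline{\mathcal C}$ be the lower and upper limits of $(B/n)\sup\mathsf I(X;Y)$ as $n\to\infty$. No peak constraint is imposed.

**Theorem.** *Fix $\beta_2\ne0$, the positive numbers $L,B,I_0,I_n$, and $\varphi,\nu$ as above. For all sufficiently large $\sigma=I/I_0$,*

$$\frac{(\ln\sigma)^{3/2}}{21\,|\beta_2|L\Omega\;\sigma}\ \le\ \underline{\mathcal C}\ \le\ \overline{\mathcal C}\ \le\ B\,\sigma^{-1+o(1)}. \tag{4}$$

*If $\nu$ is of Gevrey class, then $\overline{\mathcal C}\le B(\ln\sigma)^{C}/\sigma$ for some constant $C$ and all large $\sigma$.*

The left side replaces the decay $e^{-\sigma^2}$ in (2) by an inverse first power, and the right side shows that this exponent is exact. Since also $\overline{\mathcal C}\le B\ln(1+P)$, the capacity is bounded over all launch powers.

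The physical picture is simple. The potential gives the light about $\sigma^2$ random frequency kicks, which broaden its spectrum by a factor of order $\sigma$. The power passing the filter therefore saturates. Dispersion turns the broadening into a Gaussian spread of arrival times, of width

$$d=|\beta_2|L\Omega\,\sigma/\sqrt{12}.$$

What survives of the message is its intensity profile, blurred over this width. Each interval of length $d$ contains of order $\sigma$ samples. These resolve about $\sqrt{\ln\sigma}$ features of the profile, each worth about $\ln\sigma$ nats.

The converse must exclude every other way of carrying information. We reveal to the receiver the potential in two thin layers at the ends of the fiber. We then show that the output is close, in relative entropy, to a Gaussian vector whose covariance has a short description.

The comparison uses the Stein representation of the score due to Nourdin, Peccati and Swan [15]. It requires fourth moments, whose closed equations are classical (see [16]). We read those equations as a jump process, as is done for squared Pauli coefficients in random quantum circuits [17]. Gaussian limits for (1) have been proved in weak-coupling regimes [18,19]. Here the coupling is strong, and the estimate must hold per unit time for every input.

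The theorem is asymptotic and does not locate the peak of the capacity. It concerns the model (1), not the full nonlinear equation. It does not cover a receiver whose bandwidth grows with power, and it leaves the exact logarithmic factor open.

## Methods

### Conventions and second moments

Choose units with $L=|\beta_2|=1$, and let $z\in[-\frac12,\frac12]$. By complex conjugation we may take $\beta_2=-1$. Put $s=\sigma^2$ and $t_j=j/B$. Constants $c,C$ depend only on the fixed parameters. Norms of operators are Hilbert–Schmidt norms unless stated otherwise.

A quantity is *negligible* if it is $O(\sigma^{-N})$ for every $N$. Since $\nu\in C_c^\infty$, we can choose $\ell=\sigma^{o(1)}$, with $\ell\ge\ln^2\sigma$, so that

$$R(\tau+i\mu)\ \text{ is negligible for }|\tau|\ge\ell,\ |\mu|\le1 .$$

For Gevrey $\nu$ this function has stretched-exponential decay, and $\ell$ can be a power of $\ln\sigma$. Write $a\prec b$ if $a\le\ell^Cb$ up to a negligible error. Both upper bounds follow from $\overline{\mathcal C}\prec1/\sigma$.

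Let $p=-i\partial_t$ and $U^0_z=e^{-izp^2/2}$, and write $V\,dz=\sigma\int e^{iqt}dW_q$. The field $\psi=U^0_{-z}E$ obeys the Itô equation

$$d\psi=-i\sigma\int S_q\psi\,dW_q-\frac s2\psi\,dz,\qquad S_q=e^{iq(t+zp)}.$$

Its propagators $U_{z',z}$ are unitary, and are independent over disjoint intervals. With $U=U_{1/2,-1/2}$ and $e_j=U^0_{1/2}\varphi_j$, we have $H_{jl}=\langle e_j,Ue_l\rangle$. We identify $X$ with $x=\sum X_le_l$.

Let $D_w$ be the displacement by $w$ in the time–frequency plane. Itô's formula gives the known identity [20]

$$\mathbb E\,UAU^*=\mathbb E\,D_wAD_w^*,\qquad w=\sum(-qz,\,q). \tag{5}$$

The sum is over Poisson points $(z,q)$ of intensity $s\nu(q)\,dz\,dq$. The identity also holds on subintervals, and for $U^*$ with $w$ reversed. By Bernstein's inequality, a length $v\ge1/s$ gives $|w|\le\ell\sqrt{sv}$ except with negligible probability. The same inequality gives

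$$\mathbb E|H_{jl}|^2\le C_N|j-l|^{-N}\qquad\text{for }|t_j-t_l|\ge\ell\sigma\text{ and every }N. \tag{6}$$

Divide the fiber into consecutive intervals $J_1,J_2,J_3$, where $J_1$ and $J_3$ have length $\delta=\ell^{-4}$. Let $U_1,U_3$ be the propagators of these two layers, and let $\mathcal G$ be the sigma-field of the noise in them. Put $J=[-\frac18,\frac18]$.

Until we pass to long blocks, the block length is $m=\lceil\sigma^4\rceil$ and $\|x\|^2\le\sigma^8$.

### Comparison with a Gaussian output

**Lemma 1.** *Let the vectors $Z,\varepsilon$ and matrices $\Gamma,\Gamma'$ be random and square integrable. Suppose that for all test functions $f$,*

$$\mathbb E[(Z-\varepsilon)f(Z)]=\mathbb E[\Gamma\bar\partial f(Z)+\Gamma'\partial f(Z)]. \tag{7}$$

*Let $N$ be an independent standard complex Gaussian vector, and let $\Sigma=1+K$ with $K\ge0$ deterministic. Then the relative entropy of $Y=Z+N$ with respect to $\mathcal{CN}(0,\Sigma)$ is at most*

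$$\mathbb E\big(\|\Sigma^{-1/2}(\Gamma-K)\|^2+\|\Sigma^{-1/2}\Gamma'\|^2+\|\varepsilon\|^2\big).$$

*Proof.* Let $p_Y$ be the density of $Y$, and put $\rho(y)=\bar\partial\ln p_Y+\Sigma^{-1}y$. Integration by parts, first in $Y$ and then in $N$, gives

$$\mathbb E[\Sigma\rho(Y)f(Y)]=\mathbb E[Yf-\Sigma\bar\partial f]=\mathbb E\big[((\Gamma-K)N+\Gamma'\bar N+\varepsilon)f(Y)\big].$$

Thus $\Sigma\rho(Y)$ is the conditional mean of $(\Gamma-K)N+\Gamma'\bar N+\varepsilon$ given $Y$. The Gaussian logarithmic Sobolev inequality [21] bounds the relative entropy by $\mathbb E\|\Sigma^{1/2}\rho(Y)\|^2$. Apply Jensen's inequality and average over $N$. ∎

We use this with $Z=HX$, conditionally on $x$ and $\mathcal G$. Let $\mathcal N$ be the number operator of the Wiener chaos expansion in the noise on $J$. By Itô's isometry, the component of $Ux$ of order $k$ has mean square norm

$$\|x\|^2e^{-s/4}(s/4)^k/k!.$$

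These weights are Poisson, so $\varepsilon=Z-4\mathcal NZ/s$ satisfies

$$\mathbb E\|\varepsilon\|^2\le4\|x\|^2/s. \tag{8}$$

The Malliavin derivative of $Ux$ at $(z,q)$ is $-i\sigma v_{z,q}(x)$, where $v_{z,q}(x)=U_{1/2,z}S_qU_{z,-1/2}x$. Define

$$\Delta(x,x')=4\int_J\!dz\!\int\!\nu\,dq\;v_{z,q}(x)\,v_{z,q}(x')^*,\qquad \Xi=\Delta-\mathbb E[\Delta\mid\mathcal G],$$

$$\Xi'(x,x')=-4\int_J\!dz\!\int\!\nu\,dq\;v_{z,q}(x)\otimes v_{z,-q}(x').$$

Subscripts $ij$ denote coordinates with respect to $e_i,e_j$. Gaussian integration by parts says that $\mathbb E[(\mathcal NZ)f(Z)]$ is the mean pairing of the Malliavin derivatives of $Z$ and $f(Z)$. This is (7), with $\Gamma_{ij}=\Delta_{ij}(x,x)$ and $\Gamma'_{ij}=\Xi'_{ij}(x,x)$. We must therefore show that $\Xi$ and $\Xi'$ are small.

### Fourth moments as a jump process

For an operator $A$ at position $z$, let $A^z(t,t')$ be the kernel of $U_z^0AU^0_{-z}$. Its ambiguity function is

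$$\chi_A(\xi)=\int A^z(t+\tau/2,\,t-\tau/2)\,e^{-ikt}dt,\qquad\xi=(\tau,k).$$

We have $\int|\chi_A|^2=2\pi\|A\|^2$, and $|\chi_A|$ is at most the trace norm of $A$. Multiplying $A$ by $S_q$ on the left or right replaces $\chi$ by $e^{iq\tau/2}\chi(\tau,k-q)$ or $e^{-iq\tau/2}\chi(\tau,k-q)$, respectively.

Exponential weights will control inputs with large peaks. Let $|\lambda|\le10\sqrt{\ln\sigma}/d$ and $\mu=-\lambda z$. Then $s\mu^2\le\ell$ and $e^{\lambda t}S_qe^{-\lambda t}=e^{q\mu}S_q$. For $A=e^{\lambda t}U_{z,z_0}A_0U_{z,z_0}^*$, Itô's formula gives

$$d\chi=\big[-k\partial_\tau+s(R(\tau-i\mu)-1)\big]\chi\,dz-i\sigma\!\int\!\big(e^{q\mu+iq\tau/2}-e^{-iq\tau/2}\big)\chi(\tau,k-q)\,dW_q. \tag{9}$$

Put $\Lambda_z=s\int_{-1/2}^z\int\nu\,(e^{2q\mu}-1)\,dq\,dz'$. For two solutions of (9), the function $f=e^{-\Lambda_z}\mathbb E\chi\bar\chi'$ obeys

$$\partial_zf=-k\partial_\tau f+\int\varrho(q,\tau)\,[f(\tau,k-q)-f(\tau,k)]\,dq,\qquad\varrho=s\nu(q)\,|e^{q\mu+iq\tau}-1|^2. \tag{10}$$

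This is the forward equation of a Markov process in which $\dot\tau=k$, and $k$ jumps by $q$ at rate $\varrho\,dq$. The process preserves Lebesgue measure, so upper bounds on its density persist. Reversing $z$ and $k$ gives the same process with $-\lambda$ in place of $\lambda$. Also $\Lambda:=\Lambda_{1/2}=2\lambda^2d^2+o(1)$.

Equation (10) computes averages over displacements. Indeed, with $T_w=D_wTD_w^*$, Plancherel's theorem gives

$$\int\langle T_w,A\rangle\overline{\langle T_w,A'\rangle}\,dw=\int|\chi_T|^2\chi_A\bar\chi_{A'}\,d\xi. \tag{11}$$

The next lemma returns from the average to a single matrix element. For two-particle wave functions such as $\Xi'$, put $T_w=(D_w\otimes D_w)T$.

**Lemma 2.** *Let $A$ be a random operator or two-particle wave function, weighted by $e^{\lambda t}$ in its first variable. Suppose it has been propagated through $J_3$ from data independent of the noise there, with mean square norm at most $\sigma^C$. For deterministic $T$ with $\|T\|\le\sigma^C$,*

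$$\mathbb E|\langle T,A\rangle|^2\prec s^{-1}\int\mathbb E|\langle T_w,A\rangle|^2dw.$$

*Proof.* Consider $\mathbf M=\mathbb EA\otimes\bar A\in L^2(\mathbb R^4)$. It has two field variables $t_1,t_2$ and two conjugate-field variables $t_1',t_2'$. Displacements act on it through the commuting generators

$$\zeta_1=t_1+t_2-t_1'-t_2',\qquad\zeta_2=-i(\partial_{t_1}+\partial_{t_2}+\partial_{t_1'}+\partial_{t_2'}).$$

On $J_3$ we have $\partial_z\mathbf M=-\mathcal Q_z\mathbf M$, and $\mathcal Q_z$ commutes with $\zeta$. Up to conjugation by free propagation, $\mathcal Q_z$ is multiplication by $\frac s2\int\nu\,h_\mu(q)h_\mu(-q)\,dq$, where

$$h_\mu(q)=e^{q\mu+iqt_1}+e^{iqt_2}-e^{-q\mu+iqt_1'}-e^{iqt_2'}.$$

Its real part is at least $\frac s4\int\nu|h_0|^2-Cs\mu^2$. Moreover,

$$|h_0|\ge2\,|\sin(q\zeta_1/2)|\,|\cos(q(t_1-t_2)/2)|.$$

Outside a set of $\nu$-measure $C\eta$, the sine has modulus at least $\eta\min(1,|\zeta_1|)$ and the cosine at least $\eta$. Taking $\eta$ small and undoing the conjugation gives

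$$\operatorname{Re}\mathcal Q_z\ge cs\min\big(1,(\zeta_1+z\zeta_2)^2\big)-C\ell.$$

Hence the spectral part of $\mathbf M$ with $|\zeta|>\ell^7/\sigma$ is damped by $Ce^{-c\ell^2}$ across $J_3$, and is negligible.

The nonnegative function $\Phi(w)=\mathbb E|\langle T_w,A\rangle|^2$ is the Fourier transform of the spectral measure of $\zeta$ between $T\otimes\bar T$ and $\mathbf M$. That measure therefore has density bounded by $C\int\Phi$. Integrating over $|\zeta|\le\ell^7/\sigma$ bounds $\Phi(0)$ as claimed. ∎

### Spreading of the jump process

Call an interval without jumps a *gap*. The total jump rate is at least $cs\min(1,\tau^2)$, while $\varrho\le Cs(\min(1,\tau^2)+\mu^2)\nu$. We use three consequences.

**(a)** From $(\tau,k)$, an initial gap of length $v$ has probability at most $\exp(-csv\min(1,\tau^2+k^2v^2))$. If $sv\ge\ell$, this is negligible outside the box

$$|\tau|\le\ell(sv)^{-1/2},\qquad|k|\le\ell(sv^3)^{-1/2}.$$

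**(b)** Multiply the bound in (a) by $\varrho$ and maximize over $\tau$. Jumps that land in $dk$ and are followed by a gap of length $v$ then have rate at most

$$C\big(\min(s,1/v)+\ell\big)\,e^{-csv\min(1,k^2v^2)}dk.$$

Jump sizes are bounded, so for $v\ge\ell^{-6}$ the total rate of such jumps is $\prec1/\sigma$.

**(c)** The drift of $k$ is $O(s|\mu|)$ and its variance rate is $O(s)$. By Bernstein's martingale inequality, $k$ moves by at most $C\ell\sqrt{sv}$ during a length $v\ge1/s$, except with negligible probability.

**Lemma 3.** *Start the process anywhere and run it for a length $v\in[\ell^{20}s^{-1/3},1]$. Keep only paths with no gap of length $u=v/\ell^2$. After negligible mass is removed, their endpoints have density $\prec1/(sv^2)$.*

*Proof. Step 1: a Lyapunov function.* Put

$$k_*=\ell^{-4}\sqrt{su},\qquad u_*^3=\frac{4}{s\int q^4\nu},\qquad\kappa=u_*k.$$

Let $\mathcal L$ be the generator when $z$ is measured in units of $u_*$, and put $b=\min(1,\tau^2)+\mu^2$. The jumps of $\kappa$ are $O(u_*)$. Their drift is $O(b|\mu|/u_*)$, because $e^{-q\mu}\varrho$ is even in $q$. Their variance rate is comparable to $b$, and for small $\tau$ equals

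$$4\tau^2(1+O(\tau^2+|\mu|))+O(\mu^2).$$

Near the origin we therefore compare $\mathcal L$ with $\mathcal L_0=\kappa\partial_\tau+2\tau^2\partial_\kappa^2$. Set

$$Q=(\kappa+\tau)^2+\tau^2,\quad\epsilon=(\ell u_*)^2,\quad\theta=\frac Q{\epsilon+Q},\quad\phi=\frac{(\kappa+\tau)^2-\tau^2}{\epsilon+Q}.$$

Direct calculation gives

$$\mathcal L_0Q=2Q,\qquad\mathcal L_0\ln(\epsilon+Q)=2\theta(1-\theta)+2\phi^2,\qquad|\mathcal L_0\phi^2|\le C\theta^2.$$

The last two expressions are continuous and homogeneous of degree zero in $(\tau,\kappa,\sqrt\epsilon)\neq0$. Where $\theta=1$ and $\phi=0$, one finds $\mathcal L_0\phi^2=4$. By compactness, there is a small absolute $\eta>0$ for which

$$\Psi_0=\ln(\epsilon+Q)+\eta\phi^2\quad\text{satisfies}\quad\mathcal L_0\Psi_0\ge c\theta.$$

For $j=1,2,3$ we have $|\partial_\kappa^j\Psi_0|\le C(\epsilon+Q)^{-j/2}$. Taylor expansion of the jumps thus gives, for $Q\le1$,

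$$|(\mathcal L-\mathcal L_0)\Psi_0|\le(CQ+o(1))\theta+C\mu^2/\epsilon,\qquad\mu^2/\epsilon\le\sigma^{-2/3}.$$

Cut $\Psi_0$ off smoothly between $Q=a/2$ and $Q=a$, for a small fixed $a$, and call the result $\Psi_1$. Then $\mathcal L\Psi_1\ge c\theta-C\sigma^{-2/3}$ for $Q\le a/4$, and $\mathcal L\Psi_1\ge-C$ elsewhere.

Next take $\Psi_2=\kappa^2+\kappa\arctan\tau$. For $|k|\le k_*$ the drift contributes only $o(b)$, so

$$\mathcal L\Psi_2\ge\frac{\kappa^2}{1+\tau^2}+cb\ge c\min(1,Q).$$

For a large fixed $C'$, the function $\Psi=\Psi_1+C'\Psi_2$ therefore has $\mathcal L\Psi\ge c\theta-C\sigma^{-2/3}$ throughout $|k|\le k_*$. Apply Dynkin's formula on an interval of length $2u$, stopping when $|k|\ge k_*$. In the original units of $z$,

$$\mathbb E\int\theta\,dz\le Cu_*(\ell+u_*^2k_*^2)+Cu\sigma^{-2/3}\le Cu\ell^{-8}. \tag{12}$$

*Step 2: escape.* Say that such an interval *fails* if there is a jump in its first half, yet $|k|<k_*$ throughout it.

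Integrate (b) over the position of the last jump. At any given $z$, the probability of having jumped in the interval and having $|k_z|\le\ell^{-2}$ is then at most $C/\ell$. On the other hand, $|k|>\ell^{-2}$ implies $\theta\ge c\ell^{-6}$.

A failing interval spends length at least $u/2$ of its second half in one of these two cases. By Markov's inequality and (12), it fails with probability at most $C/\ell+C/\ell^2\le1/2$, whatever the past.

The first half of the run contains $\lfloor\ell^2/4\rfloor$ disjoint such intervals. Except with negligible probability, a path with no gap of length $u$ therefore reaches $|k|\ge k_*$ there.

By (c), $k$ then keeps its sign and satisfies $|k|\ge k_*/2$ for a further length $u\ell^{-12}$. During this length, $\tau$ is monotone and lies in $[-3\ell,3\ell]$ for a length at most $12\ell/k_*=o(u\ell^{-12})$. So $|\tau|>3\ell$ throughout some cell of a fixed grid of mesh $v'=u\ell^{-12}/8$.

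There are $\prec1$ cells, and density bounds persist. It suffices to obtain the bound $C/(sv'^2)$ across one cell, from any starting point, for paths that keep $|\tau|>3\ell$.

*Step 3: smoothing.* Replace $\varrho$ by $s\nu(1+e^{2q\mu})$ where $|\tau|\le3\ell$. This does not affect the paths in question. By the choice of $\ell$, the modified rate satisfies

$$\int\varrho\,(e^{iqy}-1)\,dq=s\int\nu\,(1+e^{2q\mu})(e^{iqy}-1)\,dq+\text{negligible}$$

for all $\tau$ and all $|y|\le2\ell$. The main term is independent of $\tau$ and has real part at most $-cs\min(1,y^2)$.

Let $z_1$ be the midpoint of the cell, and let $|y|\le1$, $|\omega|\le s$. Differentiate

$$\mathbb E\exp\big(i\omega\tau_z+i(y+\omega(z_1-z))k_z\big)$$

over the length $v''=\min(v'/2,\ell/|\omega|)$ preceding $z_1$. It follows that the characteristic function of $\xi_{z_1}$ has modulus at most

$$\exp\big(-csv''\min(1,y^2+\omega^2v''^2)\big)+\text{negligible}.$$

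This is negligible when $v''<v'/2$. Its integral over the stated range is at most $C/(sv'^2)$.

Esseen's inequality [22] bounds the probability of an $l_1\times l_2$ rectangle by $Cl_1l_2$ times the integral of this modulus over $|\omega|\le1/l_1$, $|y|\le1/l_2$. Thus every $s^{-1}\times1$ rectangle has probability at most $Cs^{-1}/(sv'^2)$.

Three more jumps turn this into a density bound. The modified total rate lies in $[s,3s]$, so they occur within the cell except with negligible probability. Their delays $v_1<v_2<v_3$ and sizes $q_i$ have conditional density at most $Cs^3e^{-sv_3}\prod\nu(q_i)$.

Up to an area-preserving shear, these jumps add $(-\sum q_iv_i,\sum q_i)$ to $\xi_{z_1}$. Under the dominating law, fix the delays and $q_2$. The added vector then has density at most $C/(v_3-v_1)$, supported in a rectangle of size $Cv_3\times C$. The new state has density at most

$$\frac{C}{sv'^2}\cdot\frac{v_3+1/s}{v_3-v_1}.$$

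The last fraction has bounded integral against $s^3e^{-sv_3}dv_1dv_2dv_3$. The modified process also preserves Lebesgue measure, so the bound persists to the end of the cell. ∎

**Lemma 4.** *Start the process at $z=-\frac12$ with a density $f_0\le1$ of mass at most $2\pi$.*

1. *After a length $v\ge\ell^{20}s^{-1/3}$, the law is the sum of a part with density $\prec1/(sv^2)$ and a part with mass $\prec1/(sv^2)$.*
2. *Paths with a jump at distance at least $v\ge0$ from the start, followed by a gap of length $\ell^{-2}$, have mass $\prec\sigma^{-3}/(v+\sigma^{-1/2})$.*
3. *For $z<z'$ in $J$, paths with $|\tau_z|,|\tau_{z'}|\le3\ell$ have mass $\prec\min\big(1,\frac1{s(z'-z)}\big)$. This remains true if an independent jump of law $\nu$ is inserted at $z$.*
4. *From any state at $z'\in J$, the probability of jumping in $[z',\frac12-\delta]$ and ending with $k$ in a given unit interval is $\prec1/\sigma$.*

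*Proof.* (1) A gap of length $u=v/\ell^2$ contains a cell of a grid of mesh $u/2$. Since the density never exceeds one, (a) shows that paths with such a gap have mass $\prec1/(sv^2)$. Lemma 3 covers the others.

(2) By (a), we need only count jumps from the set $|\tau|\prec1/\sigma$, $|k|\le C$. At distance $v_1$ from the start, this set has mass $\prec\min(1/\sigma,1/(sv_1^2))$, by its area and by (1). Multiply by the rate $\prec1/\sigma$ from (b) and integrate over $v_1\ge v$.

(3) We may assume $v=z'-z\ge1/s$. By (1), after discarding mass $\prec1/s$, the density at $z$ is $\prec1/s$. An inserted jump preserves this bound.

By (c), the two visits force $|k_z|,|k_{z'}|\prec1/v+\sqrt{sv}$. If $v\le\ell^{20}s^{-1/3}$, the permitted states at $z$ have area $\prec1/v$, which proves the claim.

Otherwise the permitted sets at both ends have area $\prec\sqrt{sv}$. Apply Lemma 3 on $[z,z']$, and treat gaps as in (1). The mass is

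$$\prec\frac1s\Big(\frac{sv}{sv^2}+\frac1{sv^2}\Big)\le\frac2{sv}.$$

(4) On these paths, any gap of length $\delta/\ell^2$ in $J_3$ extends backwards to a jump. By (b), such a gap has probability $\prec1/\sigma$. Without one, Lemma 3 gives a final density $\prec1/s$. By (c), the final $\tau$ lies in a prescribed interval of length $\prec\sigma$. ∎

### Fluctuations of the Stein kernel

Divide the block into time cells of length $r=\sigma/\ell$, with centres $t^a$. Write $x=\sum_ax_a$ by grouping the pulses in each cell, and put $\mathcal E_a=\|x_a\|^2$.

**Lemma 5.** *For all $i,a,b$,*

$$\sum_j\mathbb E\big(|\Xi_{ij}(x_a,x_b)|^2+|\Xi'_{ij}(x_a,x_b)|^2\big)\prec\frac{\mathcal E_a\mathcal E_b}{\sigma^5}\Big(e^{-(t_i-t^a)^2/2d^2}\,\mathbf 1_{|t^a-t^b|\le\ell^2\sigma}+\sigma^{-200}\Big).$$

*Proof.* Normalize $x_a,x_b$ and take $t^a=0$. With negligible error, cut off $x_a$ and $e_i$ smoothly at distance $2r$ from their centres. Their Sobolev norms remain bounded. Choose $\lambda=t_i/2d^2$, truncated to the permitted range. Since $\lambda r\to0$,

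$$e^\Lambda\|e^{\lambda t}x_a\|^2\|e^{-\lambda t}e_i\|^2\le C\big(e^{-t_i^2/2d^2}+\sigma^{-200}\big). \tag{13}$$

We have $\Xi_{ij}=\langle T_j,e^{\lambda t}\Xi\rangle$ with $T_j=(e^{-\lambda t}e_i)e_j^*$, and similarly for $\Xi'$. Apply Lemma 2. After the factor (13) is removed, it suffices to bound the displacement integral, summed over $j$, by $\ell^C\sigma^{-3}$.

The process starts from the normalized squared ambiguity function $f_0$ of $e^{\lambda t}x_ax_b^*$. This satisfies the hypothesis of Lemma 4. The terminal weights are $g^j=|\chi_{T_j}|^2/\|T_j\|^2$. The $e_j$ lie in a fixed band, so Bessel's inequality gives $\sum_jg^j\le C(1+|k|)^{-2}$.

*The term $\Xi$.* The insertion $A\mapsto\int\nu\,e^{q\mu}S_qAS_q^*\,dq$ multiplies $\chi$ by $R(\tau-i\mu)$. By (10) and (11), the displacement integral for $\Delta$ is therefore the path integral of

$$g^j(\xi_{1/2})\,\Big|4\int_JR(\tau_z-i\mu)\,dz\Big|^2.$$

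Conditioning on $\mathcal G$ deletes the stochastic integral in (9) on $J_2$, and hence the gain term in (10). So $\mathbb E[\Delta\mid\mathcal G]$ accounts exactly for the paths with no jump in $J_2$. By orthogonality, $\Xi$ accounts for the others.

Expand the square as an integral over $z<z'$. Only $|\tau_z|,|\tau_{z'}|\le3\ell$ matters. By Lemma 4(3,4), paths with a jump in $[z',\frac12-\delta]$ contribute, after summing over $j$,

$$\prec\frac1\sigma\iint_{J^2}\min\Big(1,\frac1{s|z-z'|}\Big)dz\,dz'\prec\sigma^{-3}. \tag{14}$$

On every remaining path, the last jump in $J_2$ is followed by a gap longer than $\frac14$. Lemma 4(2), with $v=\delta$, again gives $\prec\sigma^{-3}$.

*The term $\Xi'$.* Expand the square as an integral over $(z,q)$ and $(z',q')$. Apply (11) to

$$A=e^{\lambda t}v_{z,q}(x_a)\,v_{z',-q'}(x_b)^*,\qquad A'=e^{\lambda t}v_{z',q'}(x_a)\,v_{z,-q}(x_b)^*.$$

The result is the evolution (10) with two insertions of opposite signs,

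$$\mathcal I_\pm f=\int\nu\,e^{q\mu\pm iq\tau}f(\tau,k-q)\,dq.$$

We claim that both may be restricted to $|\tau|\le3\ell$. Let $\hat f(\tau,y)$ be the Fourier transform in $k$. Then $\mathcal I_\pm$ is multiplication by $R(y\pm\tau-i\mu)$, which is negligible if $|\tau|>3\ell$ and $|y|\le2$. For the earlier insertion it is thus enough to show, for $z\in J$, that

$$\|\mathbf 1_{|\tau|,|y|\ge2}\,\hat f_z\|_2\ \text{ is negligible.} \tag{15}$$

The transformed equation is $\partial_z\hat f=i\partial_\tau\partial_y\hat f-\mathcal Q\hat f$. Here $\operatorname{Re}\mathcal Q=\int\varrho(1-\cos qy)\,dq$, which is at least $cs$ on $|\tau|,|y|\ge1$. Take a fixed smooth cutoff $\vartheta$ supported in that region, and another, $\tilde\vartheta$, equal to one on the support of $\vartheta$. The energy estimate gives

$$\|\vartheta\hat f_z\|_2\le Ce^{-cs(z-z_0)}+\frac Cs\sup_{[z_0,z]}\|\tilde\vartheta\hat f\|_{H^1}. \tag{16}$$

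Write $\psi,\psi'$ for the weighted and unweighted fields. By (5), their mean square $H^n$ norms are at most $C_n\sigma^{C+2n}$, with $C$ independent of $n$. Also $\mathbb E\|\psi\|^4\le\sigma^C$, by Cauchy–Schwarz and (5) with the weight doubled. For $\chi=\chi_{\psi\psi'^*}$, the Sobolev product inequality gives

$$\big\|k^n|\chi|^2\big\|_2+\big\|\partial_\tau^n|\chi|^2\big\|_2\le C_n\|\psi\|\big(\|\psi\|_{H^n}+\|\psi\|\,\|\psi'\|_{H^n}\big).$$

Hence $\|\hat f\|_{H^n}\le C_n\sigma^{C+n}$. By interpolation,

$$\|\tilde\vartheta\hat f\|_{H^1}\le C\sigma^{3/2}\|\tilde\vartheta\hat f\|_2+\text{negligible}.$$

Each use of (16) thus gains a factor $\sigma^{-1/2}$. Iterating with any fixed number of nested cutoffs and intervals proves (15).

The adjoint of the later insertion acts on $g^j$ propagated backwards. By reversal, this is a solution of the same kind, with fields starting from $e^{-\lambda t}\bar e_i$ and $\bar e_j$. So (15) applies to it too. All intervening operators are bounded on $L^2$, which proves the claim.

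Now take absolute values. Each insertion is dominated by $2\cdot\mathbf 1_{|\tau|\le3\ell}$ times an extra jump of law $\nu$. After the later one, $k$ has bounded conditional density. By (a), the probability of no further jump before $\frac12-\delta$ is $\prec1/\sigma$. Together with Lemma 4(3,4), this gives (14) again.

*Distant cells.* If $|t^a-t^b|>\ell^2\sigma$, then $f_0$ has negligible mass outside $|\tau|\ge\ell^2\sigma/2$, $|k|\le\sigma$. By (c), paths reaching $|\tau|\le3\ell$ have negligible mass. Both terms are then negligible. ∎

Define the blurred input profile

$$F_i=\frac1s\sum_{a:\ |t_i-t^a|\le20d\sqrt{\ln\sigma}}\mathcal E_a\,e^{-(t_i-t^a)^2/2d^2}.$$

For each $i$, only $\prec1$ pairs $(a,b)$ have $a$ in this range and $|t^a-t^b|\le\ell^2\sigma$. The other pairs together contribute $O(\sigma^{-100})$. Lemma 5 and Cauchy–Schwarz bound the mean squared norm of row $i$ of $\Xi(x,x)$, and of $\Xi'(x,x)$, by

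$$\ell^C\sigma^{-3}F_i\sum_{b:\ |t^b-t_i|\le2\ell^2\sigma}\mathcal E_b+O(\sigma^{-100}).$$

Each $b$ appears for $\prec\sigma$ values of $i$. Therefore

$$\sum_{i,j}\frac{\mathbb E\big(|\Xi_{ij}(x,x)|^2+|\Xi'_{ij}(x,x)|^2\big)}{1+F_i}\prec\frac{\|x\|^2}{s}+1. \tag{17}$$

This bound is linear in the energy, which is why no peak constraint is needed.

### Upper bound to the channel capacity

We now construct a covariance with a short description for use in Lemma 1.

*Localization.* Let $\psi_0=\pi^{-1/4}e^{-t^2/2}$ and $\mathcal B\psi(w)=(2\pi)^{-1/2}\langle D_w\psi_0,\psi\rangle$. This coherent-state transform is an isometry. Let $\mathcal S_a$ be the square of side $6r$ centred at $(t^a,0)$. These squares have bounded overlap.

By (5) and Markov's inequality, the following $\mathcal G$-measurable event has negligible complement: for every cell $a$ and every $j$ in it, both $\mathcal BU_1e_j$ and $\mathcal BU_3^*e_j$ have norm at most $\sigma^{-100}$ outside $\mathcal S_a$. Call this the good event. On it, the identity $\mathcal E_a=\langle\mathcal BU_1x_a,\mathcal BU_1x\rangle$ and Cauchy–Schwarz imply

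$$\int_{\mathcal S_a}|\mathcal BU_1x|^2\ge\tfrac12\mathcal E_a-\sigma^{-100}. \tag{18}$$

*The conditional mean.* Write $\mathbb E[\Delta(x,x)\mid\mathcal G]=U_3\bar\Delta U_3^*$, and take ambiguity functions in the coordinates of $z=0$. By (9), $\chi_{\bar\Delta}$ is the ambiguity function of $U_1xx^*U_1^*$ multiplied by

$$\mathfrak m(\xi)=4\int_JR(\tau+kz)\,dz\;\exp\Big(-s\int_{J_2}(1-R(\tau+kz))\,dz\Big).$$

This is negligible for $|\xi|>1/r$. Let $\tilde\gamma$ be the inverse symplectic Fourier transform of $\mathfrak m\,e^{|\xi|^2/2}\mathbf 1_{|\xi|\le1/r}$, and set

$$G=2\pi\,\tilde\gamma*|\mathcal BU_1x|^2.$$

Coherent-state analysis and synthesis together multiply ambiguity functions by $e^{-|\xi|^2/2}$. Thus $\|\bar\Delta-\mathcal B^*G\mathcal B\|$ is negligible.

Expand $\mathfrak m\,e^{|\xi|^2/2}$ in powers of $1/s$ at fixed $\sigma\xi$, to a sufficiently high fixed order. Fourier inversion gives, uniformly in $w$,

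$$\tilde\gamma(w)=\gamma(w)\big(1+s^{-1}\mathcal P(w/\sigma)\big)+O(\sigma^{-100}).$$

Here $\mathcal P$ is a polynomial of bounded degree and coefficients. The function $\gamma$ is the centred product Gaussian density with time variance $d^2(1-2\delta)^3$ and frequency variance $s\Omega^2(1-2\delta)$.

Hence $\tilde\gamma\ge\gamma/2-O(\sigma^{-100})$, and $G\ge-O(\sigma^{-92})$ everywhere. Both $\delta\ln\sigma$ and $r\sqrt{\ln\sigma}/\sigma$ tend to zero. So on the good event, (18) gives

$$G\ge cF_i-o(1)\quad\text{on }\mathcal S_a,\ \text{ for every }i\text{ in cell }a. \tag{19}$$

*A short description.* The function $G$ is band-limited to $1/r$ and bounded by $\sigma^8$. Bernstein's derivative inequality bounds its derivatives of order $j$ by $r^{-j}\sigma^8$. On each $\mathcal S_a$, it is therefore approximated within $\sigma^{-10}$ by a Taylor polynomial of degree $O(\ln\sigma)$, with coefficients rounded to $O(\ln\sigma)$ bits.

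Patch these polynomials together in a fixed order, take the positive part, and extend by zero. Call the result $\hat G$. There are $O(m/r)$ squares, so its entropy is $\prec m/\sigma$ for every input law.

Let $\mathcal Vy=\mathcal BU_3^*\sum y_je_j$, which is an isometry. Put $K=\mathcal V^*\hat G\mathcal V\ge0$ and $\Sigma=1+K$. On the good event, $\|K-\mathbb E[\Gamma\mid\mathcal G]\|\le1$.

The operator Jensen inequality gives $\Sigma^{-1}\le\mathcal V^*(1+\hat G)^{-1}\mathcal V$. Split a vector $y$ into cells. On the good event, each $\mathcal Vy_a$ is supported in $\mathcal S_a$ up to relative error $O(\sigma^{-98})$. Bounded overlap, (19) and $F_i\le\sigma^6$ now yield

$$\Sigma^{-1}\le C\operatorname{diag}\big((1+F_i)^{-1}\big).$$

Off the good event, $\Gamma,\Gamma',K$ are polynomially bounded, so that event contributes negligibly. Lemma 1, (8) and (17) show that the relative entropy $\mathsf D$ of the law of $Y$ given $(x,\mathcal G)$, with respect to $\mathcal{CN}(0,\Sigma)$, has mean $\prec\|x\|^2/s+1$.

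The input is independent of $\mathcal G$, and $\Sigma$ is determined by $(\hat G,\mathcal G)$. Consequently,

$$\mathsf I(X;Y)\le\mathsf I(X;Y\mid\mathcal G)\le\mathsf H(\hat G)+\mathbb E\mathsf D\prec\frac m\sigma+\frac{\mathbb E\|X\|^2}{s}. \tag{20}$$

This extends to every input law on $\mathbb C^m$. Revealing whether $\|X\|^2>\sigma^8$ costs at most $\ln2$. On that event the conditional mean energy $\mathcal E$ exceeds $\sigma^8$, and the information is at most

$$m\ln(1+\mathcal E/m)\le\sqrt{m\mathcal E}\le C\mathcal E/s.$$

*Long blocks.* Pad the block with zeros and divide it into frames of $m$ symbols. Write $V$ as white noise convolved in $t$ with a kernel whose Fourier transform is proportional to $\sqrt\nu$. This kernel is a Schwartz function.

For each frame, keep the white noise inside it and resample the noise outside. This gives independent copies of $V$, one per frame. Let $H'$ be block diagonal, with each block computed from its own copy.

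Let $E,E'$ solve (1) from the same pulse, under $V$ and one such copy. Let $s\upsilon(t)$ be the variance rate of the difference of the potentials. Itô's formula and Cauchy–Schwarz give

$$\mathbb E\|E-E'\|^2\le s\int dz\int\upsilon(t)\,\mathbb E|E(z,t)|^2dt.$$

We have $\upsilon\le2$, and $\upsilon$ is negligible at distance more than $\sigma$ inside the frame. By (5), the right side is negligible for pulses at least $s/2$ symbols from the ends of the frame. Together with (6), this gives

$$\mathbb E|(H-H')_{jl}|^2\le\sigma^{-100}(1+|j-l|)^{-4}$$

for all $l$, whenever $j$ is at least $s$ symbols from the ends of its frame.

By Minkowski's and Young's inequalities, these rows of $(H-H')X$ have total mean energy at most $C\sigma^{-100}nP$. There are $O(n/s)$ other rows. Their energy is at most $4nP$, since $H$ and $H'$ are contractions.

Split $N$ into independent halves, so that $Y=Y_1+Y_2$ with $Y_1=H'X+N_1$ and $Y_2=(H-H')X+N_2$. With $h$ denoting differential entropy,

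$$\mathsf I(X;Y)\le\mathsf I(X;Y_1)+h(Y_2)-h(N_2)\le\mathsf I(X;Y_1)+\sum_j\ln\big(1+2\,\mathbb E|((H-H')X)_j|^2\big).$$

By concavity, the sum is $O(n\ln\sigma/s)$. The frames of $Y_1$ are independent given $X$, so we may add (20) over them, after rescaling by $\sqrt2$. Thus

$$\overline{\mathcal C}\prec\frac1\sigma+\frac Ps.$$

Since $P=\sigma I_0/I_n$, both upper bounds in the theorem follow. ∎

### Lower bound by slow intensity modulation

We apply linear estimation to intensities, in the spirit of [3]. Let $T_p$ be the smallest multiple of $1/B$ exceeding $2\sqrt2\,\pi d/\sqrt{\ln\sigma}$. Send pulses only at the times $aT_p$, staying at least $s$ from the ends of the block. Give pulse $a$ the energy $BT_pP\alpha_a$, with the $\alpha_a$ independent and uniform on $[0,1]$. The receiver forms

$$M_a=\sum_jc_j(|Y_j|^2-1),\qquad c_j=e^{-(t_j-aT_p)^2/2d^2}\,\mathbf 1_{|t_j-aT_p|\le\ell\sigma}.$$

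Fix $a$ and condition on all the amplitudes. By (6) and $|H_{jl}|\le1$, pulses farther than $2\ell\sigma$ from $aT_p$ change $M_a$ negligibly in mean square. Let $x$ be the sum of the other pulses, so that $\|x\|^2\prec s$. From now on $\lambda=0$.

*The mean.* By (9), averaging multiplies $\chi_{xx^*}$ by $\exp(-s\int(1-R(\tau+kz))\,dz)$. This is negligible for $|\xi|>\ell/\sigma$. Inside that disc it equals

$$e^{-s\Omega^2\tau^2/2-d^2k^2/2}\,(1+O(\ell^4/s)).$$

In the same disc, $\chi_{e_le_l^*}=e^{-ikt_l}(1+O(|\xi|))$, and cross terms between transmitted pulses are negligible. Plancherel's theorem gives

$$\mathbb E|\langle e_j,Ux\rangle|^2=\frac{BT_pP}{\sigma\Omega d}\sum_b\alpha_b\,e^{-(t_j-bT_p)^2/2d^2}+O(\ell^C/\sigma)$$

whenever $c_j\neq0$. Summing against $c_j$,

$$\mathbb EM_a=\Upsilon\sum_be^{-(a-b)^2T_p^2/4d^2}\alpha_b+O(\ell^C),\qquad\Upsilon=\frac{\sqrt\pi B^2T_pP}{\sigma\Omega}\asymp\frac\sigma{\sqrt{\ln\sigma}}. \tag{21}$$

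*The variance.* The additive noise contributes $\prec\sigma$. The rest is the variance of $\langle T,A\rangle$, where $T=\sum c_je_je_j^*$ and $A=Uxx^*U^*$.

Lemma 2 also applies to $A-\mathbb EA$. Indeed, $\chi_{\mathbb EA}$ is negligible outside $|\xi|\le\ell/\sigma$. So subtracting $\mathbb EA\otimes\overline{\mathbb EA}$ preserves the concentration in $\zeta$ used in its proof.

We have $\operatorname{tr}T\asymp\sigma$ and $\|T\|^2\le C\sigma$. Hence $g=|\chi_T|^2/(\operatorname{tr}T)^2$ satisfies $g\le1$ and $\int g\le C/\sigma$. By (10) and (11), the variance is $\prec\sigma^4$ times the integral of $g(\xi_{1/2})$ over paths with at least one jump.

Paths with no gap of length $\ell^{-2}$ contribute $\prec\sigma^{-3}$ to this integral, by Lemma 3. Every other such path has a gap of that length which begins or ends with a jump. The first case contributes $\prec\sigma^{-5/2}$, by Lemma 4(2). So does the second, by the same estimate for the reversed process started from $g$, since $f_0\le1$. Therefore

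$$\operatorname{Var}M_a\prec\sigma^{3/2}. \tag{22}$$

*Decoding.* By Poisson summation, the Toeplitz matrix in (21) has symbol

$$\frac{2\sqrt\pi\,d}{T_p}\sum_{l\in\mathbb Z}e^{-(\omega+2\pi l)^2d^2/T_p^2}\ \ge\ e^{-\pi^2d^2/T_p^2}\ \ge\ \sigma^{-1/8}.$$

Every finite section therefore has an inverse of operator norm at most $\sigma^{1/8}$. Apply this inverse to $M/\Upsilon$. By (21) and (22), it estimates the amplitudes with average mean square error $\mathsf e\prec\sigma^{1/4}\sigma^{-1/2}=\sigma^{-1/4}$.

Each $\alpha_a$ has differential entropy zero. The Gaussian maximum-entropy bound thus gives at least

$$-\tfrac12\ln(2\pi e\,\mathsf e)\ge\big(\tfrac18-o(1)\big)\ln\sigma$$

nats per pulse. Dividing by $T_p$,

$$\underline{\mathcal C}\ge(1-o(1))\,\frac{(\ln\sigma)^{3/2}}{16\sqrt2\,\pi d}.$$

Since $16\sqrt2\,\pi/\sqrt{12}<21$, this is the left side of (4). ∎
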